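\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[most]{tcolorbox}
\newtcbtheorem{Technical}{Technical Discussion}{breakable,enhanced,sharp corners,colback=gray!10!white}{td}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Measured, but as Good as Unmeasured:\\ On the failure of every prior that ignores the design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Bayesian who regresses an outcome on a treatment and on $p\gg n$ covariates, and whose beliefs about the outcome are independent of the way the treatment was assigned. We prove that his failure is not a matter of choosing the wrong prior. Near the true value, his posterior behaves as if the confounders had never been measured, provided that each of them has a small effect on the outcome. This holds even when the data identify them exactly.

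As a result, under sparsity $s$ and in high enough dimension, the best posterior rate for the single treatment coefficient is $\sqrt{s\log p/n}$, the rate for the whole vector. At the extreme, no such prior is uniformly consistent, while a simple estimator converges at the rate $n^{-1/2}$. In contrast to the Robins--Ritov example, the frequentist is told nothing that the Bayesian is not told, and she obeys the likelihood principle.
\end{abstract}

\section{Introduction and summary}

A Bayesian who runs a regression usually does not model the regressors. If his beliefs about Nature, who determines the outcome, are independent of his beliefs about whoever assigned the treatment, then the assignment mechanism factors out of the posterior. Such a prior is called \emph{ignorable}. It is the standard assumption of Bayesian causal inference, \citet{LDM}.

\citet{Ritov25} argues that honest priors of this kind are not feasible in ultra-high dimensions. They treat a small alignment between two long vectors as practically impossible, and they fail when it occurs. He supports this by examples, which include a missing data problem and inference on one coefficient of a sparse regression. The Bayesian can reply that these were the wrong priors. There are many ignorable priors, some of them very ingenious, and one of them might work.

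So far this reply was ruled out when the frequentist has extra information. \citet{RR97} prove that if the sampling weights are known but arbitrary, then no procedure that disregards them is uniformly consistent. A frequentist who is not given the weights fails just the same. In an observational study nobody is given the assignment mechanism, and it is learned from data that the Bayesian sees too. For this case the results known to us concern particular priors. \citet{RBGK} discuss natural priors in the partial linear model. \citet{Hahn} describe the bias of ridge-type priors and name it regularization-induced confounding. \citet{Linero} computes the limit of this bias, and shows that several standard priors are dogmatic about the amount of confounding. Remedies in which the prior depends on the design are given in the last two papers, in \citet{Yang}, and in \citet{RvdV}.

We prove that such a dependence is necessary. The priors we consider may depend on the sample size, the sparsity, the loss function, and all the observed covariates. They only may not depend on the treatment.
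\begin{enumerate}
\item For every such prior, the local behavior of the posterior is the same whether or not the confounders were measured (Theorem \ref{th:blind}).
\item A posterior that fits the data at all cannot locate the treatment effect more accurately than $\sqrt{s\log p/n}$, and this rate is attained (Theorem \ref{th:rate} and Corollary \ref{cor:rate}). The frequentist rate is $n^{-1/2}$. When $s$ is of order $n/\log p$ the Bayesian loses uniform consistency, already for $p=n^4$.
\item With a single confounder and a known noise level, no condition at all is needed. Every ignorable prior misses the parametric rate once $p/n\to\infty$, and none is uniformly consistent when $p$ is exponential in $n$ (Theorem \ref{th:all}).
\end{enumerate}

The usual lower bounds cannot give these results. They exhibit parameters that no statistician can tell apart, while ours are easy to tell apart. We use instead the special form of Bayes' formula. When a single confounder is added to the data, the posterior responds by a ratio of two mixtures of exponentials. The class of all such responses, over all priors, is too small to distinguish one of the $p$ measured columns from fresh noise. We then exchange the confounders one at a time. The exchange is Lindeberg's device, cf.\ \citet{Chatterjee}, and the size of the class is measured by standard empirical process tools. Aligning the two nuisance vectors is suggested by the last example of \citet{Ritov25}, and is familiar from the lower bounds of \citet{CaiGuo}.

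Section \ref{sec:two} presents the model and the two statisticians. Section \ref{sec:wrong} gives the three theorems, and ends with the price of repairing the prior. Short arguments appear as Technical Discussions, and the main proofs are in the Appendix.

\section{One data set and two statisticians}\label{sec:two}

We observe an $n\times p$ matrix of covariates $W$, with columns $W_1,\dots,W_p$, a treatment $X\in\R^n$, and an outcome $Y\in\R^n$, where
\begin{equation}\label{model}
X=W\phi+\zeta,\qquad Y=\beta_0X+W\gamma+\eps .
\end{equation}
The entries of $W$, $\zeta$ and $\eps$ are independent $\N(0,1)$. The parameter of interest is $\beta_0$, and both $\phi$ and $\gamma$ are unknown. We write $|\cdot|$ for the Euclidean norm, and $Qf$ for $\int f\,dQ$. Throughout, $p\ge 3n$ and
\[
L=\min\{n,\ \log(p/n)\}.
\]
We often use that $P(|g|>3\sqrt n)\le e^{-2n}$ for $g\sim\N(0,I_n)$.

Let $\Theta_s$ be the set of $(\beta_0,\phi,\gamma)$ such that $|\beta_0|\le1$, $|\gamma|\le 1$, $\gamma$ has at most $2s$ non-zero entries, and $\phi$ has at most $s$ non-zero entries, each equal to $\pm s^{-1/2}$. This set is small on purpose, since a lower bound on $\Theta_s$ holds on any larger set. In particular, it holds for the usual sparse model, where debiased estimators have the rate $n^{-1/2}$ if $s\log p\ll\sqrt n$, \citet{ZZ}, \citet{vdG}.

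\subsection{The frequentist has an easy problem}

She finds $\hat\phi$ by minimizing $|X-W\phi|$ over the finitely many permitted vectors, and regresses $Y$ on the residual:
\[
\hat\zeta=X-W\hat\phi,\qquad T=\hat\zeta\cdot Y/|\hat\zeta|^2 .
\]

\begin{proposition}\label{pr:freq}
If $24s\log(2p)\le n$, then everywhere on $\Theta_s$ we have $P(\hat\phi\ne\phi)\le1/p$, and for all $x>0$,
\[
P(|T-\beta_0|>x)\le \frac1p+\frac{5}{(n-2)x^2}.
\]
\end{proposition}

Note that $T$ is a function of $X\cdot X$, $W^\top X$, $W^\top W$, $X\cdot Y$ and $W^\top Y$. All of them can be read from the likelihood of the outcome, $(\beta,\gamma)\mapsto\exp(-|Y-\beta X-W\gamma|^2/2)$, even if it is given only up to a constant factor. Thus she uses nothing beyond the function that the Bayesian multiplies by his prior.

\begin{Technical}{The design is learned exactly}{freq}
\begin{proof}[Proof of Proposition \ref{pr:freq}]
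At most $(2p)^k$ permitted vectors $\phi'$ differ from $\phi$ in exactly $k$ places, $1\le k\le2s$. For each of them $\Delta=\phi'-\phi$ satisfies $|\Delta|^2\ge k/s$, so
\begin{align*}
P(|X-W\phi'|\le|X-W\phi|)&\le \E e^{(|\zeta|^2-|\zeta-W\Delta|^2)/4}\\
&=(1+|\Delta|^2/4)^{-n/2}\le e^{-nk/(12s)}\le(2p)^{-2k}.
\end{align*}
Summing gives the first claim. If $\hat\phi=\phi$, then $T=\zeta\cdot Y/|\zeta|^2$. Given $\zeta$, this ratio is normal with mean $\beta_0$ and variance $(1+|\gamma+\beta_0\phi|^2)/|\zeta|^2\le5/|\zeta|^2$. Now use $\E|\zeta|^{-2}=1/(n-2)$ and Chebyshev's inequality.
\end{proof}
\end{Technical}

\subsection{The Bayesian may believe almost anything}

He writes $Y=\beta X+v+\sigma\eps$, where $v\in\R^n$ is the contribution of the covariates. An \emph{ignorable prior} is any probability measure $\pi_W$ for $\theta=(\beta,v,\sigma)$ that depends measurably on $W$ and does not depend on $X$ or $Y$. The posterior is
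\begin{equation}\label{post}
\Pi(d\theta)\propto\sigma^{-n}\exp\Bigl(-\frac{|Y-\beta X-v|^2}{2\sigma^2}\Bigr)\pi_W(d\theta).
\end{equation}
Taking $v=W\gamma$ covers every prior under which $(\beta,\gamma,\sigma)$ is independent of $\phi$, whether sparse, dense or hierarchical. Gaussian processes, trees and networks in the covariates are covered too. There may be any dependence between $\beta$ and $v$, and no density or smoothness is assumed.

For a constant $A\ge1$, as large as one wishes, put
\[
\B_A=\{\theta:\ |v|\le A\sqrt n,\ 1/A\le\sigma\le A\}.
\]
The truth has $\sigma=1$ and $|W\gamma|\le3\sqrt n$ with high probability. A posterior that leaves $\B_A$ for a large $A$ is therefore grossly wrong about the noise level, or estimates $W\gamma$ far worse than the zero vector does. A sequence of priors is called \emph{regular} if for some fixed $A$, with probability tending to one,
\begin{equation}\label{regular}
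\pi_W(\sigma\ge1/A)=1\quad\text{and}\quad \pi_W(\B_A\cap\{|\beta|\le A\})\ge e^{-An}.
\end{equation}

\begin{Technical}{Regular priors fit the data}{fit}
\begin{lemma}\label{lem:fit}
For regular priors there is $A'$ such that $\E\,\Pi(|\beta|\le2,\ \theta\notin\B_{A'})\to0$, uniformly over $\Theta_s$ and $s$.
\end{lemma}
\begin{proof}
The entries of $X$ and $Y$ have variance at most 6, so $|X|,|Y|\le8\sqrt n$ with probability at least $1-2e^{-2n}$. Then \eqref{regular} bounds the normalizing constant of \eqref{post} from below by $e^{-Kn}$, with $K=K(A)$. If $\sigma>A_1=e^{K+1}$, the likelihood is at most $e^{-(K+1)n}$. If $1/A\le\sigma\le A_1$, $|\beta|\le2$ and $|v|>A'\sqrt n$, it is at most $A^n\exp(-(A'-24)^2n/(2A_1^2))$. This too is below $e^{-(K+1)n}$ for a large $A'\ge\max\{A,A_1,24\}$. The posterior probability in question is then at most $e^{-n}$.
\end{proof}
\end{Technical}

\section{What goes wrong, whatever the prior}\label{sec:wrong}

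\subsection{A measured confounder acts as an unmeasured one}

Fix $(\beta_0,\phi,\gamma)$ and compare two experiments. In the \emph{measured} experiment, the data follow \eqref{model} after one uniformly random permutation was applied to the coordinates of both $\phi$ and $\gamma$. The permutation only prevents the prior from guessing where the confounders are. It is not needed if the prior treats the columns symmetrically. In the \emph{unmeasured} experiment, $X$ and $Y$ are generated from an independent copy of $W$, so the matrix that the Bayesian holds is useless. In both, he computes \eqref{post}.

\begin{theorem}\label{th:blind}
For every $A\ge1$ there are $c_A\in(0,1]$ and $C_A<\infty$ with the following property. Let $|\beta_0|,|\phi|,|\gamma|\le1$, and let $(\phi_j,\gamma_j)\ne(0,0)$ for at most $m$ indices $j$. Suppose that for some $\rho\in[0,1]$,
\begin{equation}\label{small}
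\max_j\bigl(|\gamma_j|+\rho|\phi_j|\bigr)\le c_A\sqrt{L/n}.
\end{equation}
Then for every ignorable prior supported on $\B_A\cap\{|\beta-\beta_0|\le\rho\}$, every measurable $h(\theta)\in[0,1]$, and every 1-Lipschitz function $F$,
\[
\bigl|\E_{\rm measured}F(\Pi h)-\E_{\rm unmeasured}F(\Pi h)\bigr|\le C_A\,m\,e^{-2L/5}.
\]
\end{theorem}

The proof is in Appendix \ref{app:blind}. For a prior with a larger support, the theorem describes the posterior conditioned on the stated set, or on any fixed subset of it.

Condition \eqref{small} does not hide the confounders. Their effect on the treatment may be strong, and on $\Theta_s$ the frequentist lists them without error. Nor does it make their total effect small, since $|\gamma|$ may be of order $\sqrt{mL/n}$. Yet in the unmeasured experiment, the law of the posterior depends on the parameters only through the $2\times2$ covariance matrix of $(X_i,Y_i)$, and this matrix does not determine $\beta_0$.

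From here on we assume $sL\le n$, and write
\begin{equation}\label{delta}
\delta=\frac{c_A}{7}\sqrt{\frac{sL}{n}},\qquad B=\B_A\cap\{|\beta|\le2\delta\}.
\end{equation}

\begin{example}[The wrong sign]\label{ex:sign}
Let $\phi$ and $\psi$ have disjoint supports of size $s$, with non-zero entries $s^{-1/2}$. Consider
\[
\text{(i)}\ \ \beta_0=-\delta,\ \gamma=\sqrt8\,\delta\psi;\qquad\qquad
\text{(ii)}\ \ \beta_0=\delta,\ \gamma=-4\delta\phi .
\]
In (i) the covariates that affect the outcome are unrelated to those that affect the treatment, as the Bayesian expects. In (ii) they are the same covariates. In both cases $\mathrm{var}(X_i)=2$, $\mathrm{cov}(X_i,Y_i)=-2\delta$ and $\mathrm{var}(Y_i)=1+10\delta^2$, and \eqref{small} holds with $\rho=3\delta$.

Suppose $se^{-2L/5}\to0$, and the Bayesian succeeds in (i), in the sense that $\Pi(B\cap\{\beta<0\})\to1$ in probability. Apply the theorem to his prior conditioned on $B$. It follows that in (ii), $\Pi(B\cap\{\beta\ge0\})\to0$. Given $B$, he is sure that a beneficial treatment is harmful. Under the condition of Proposition \ref{pr:freq}, the frequentist gets the sign right in both cases, with probability tending to one.
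\end{example}

\subsection{One coefficient is as hard as all of them}

The Bayesian may escape Example \ref{ex:sign} by being vague in both cases. The next theorem says that he cannot do better than that.

\begin{theorem}\label{th:rate}
Let $sL\le n$ and let $\delta$ be as in \eqref{delta}. For every ignorable prior and every $r>0$,
\[
\inf_{\Theta_s}\ \E\,\Pi\bigl(|\beta-\beta_0|\le r,\ \theta\in\B_A\bigr)\ \le\ \frac r\delta+2C_A\,s\,e^{-2L/5}.
\]
\end{theorem}

The proof is in Appendix \ref{app:rate}. The term $r/\delta$ is what one gets by guessing a uniformly distributed point of $[-\delta,\delta]$ without any data.

\begin{corollary}\label{cor:rate}
Let $n\to\infty$, $p\ge n^4$ and $1\le s\le n/(24\log(2p))$. Put $\epsilon_n=\sqrt{s\log p/n}$.
\begin{enumerate}
\item[(a)] For all regular ignorable priors and every $r_n=o(\epsilon_n)$,
\[
\inf_{\Theta_s}\E\,\Pi(|\beta-\beta_0|\le r_n)\to0 .
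\]
\item[(b)] There are regular ignorable priors and a constant $M$ such that
\[
\inf_{\Theta_s}\E\,\Pi(|\beta-\beta_0|\le M\epsilon_n)\to1 .
\]
\item[(c)] If $s$ is of order $n/\log p$, then for no regular ignorable prior is the posterior of $\beta$ uniformly consistent on $\Theta_s$.
\end{enumerate}
In all these cases $T-\beta_0=O_P(n^{-1/2})$ uniformly on $\Theta_s$.
\end{corollary}

The rate $\epsilon_n$ is the one that \citet{CSV} obtain for the entire vector of coefficients. Part (b) is thus essentially known, and we include a short proof for completeness. Part (a) says that tailoring the prior to the single coefficient $\beta$ gains nothing.

\begin{Technical}{The exact rate}{rate}
\begin{proof}[Proof of Corollary \ref{cor:rate}]
Here $L=\log(p/n)\ge\frac34\log p$ and $se^{-2L/5}\le n^{-1/5}$. Theorem \ref{th:rate}, with the constant $A'$ of Lemma \ref{lem:fit}, gives (a). In (c), $\delta$ is bounded away from zero, and the same two results with $r=\delta/2$ give $\inf_{\Theta_s}\E\,\Pi(|\beta-\beta_0|\le\delta/2)\le1/2+o(1)$.

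For (b) take $\sigma=1$, $v=W\gamma$, and the uniform prior on the product of $1/n$-nets for the permitted $\beta$ and $\gamma$, both containing zero. There are at most $e^{Cs\log p}$ points, so the prior is regular. Replacing $(\beta_0,\gamma)$ by the nearest point $(\beta_*,\gamma_*)$ changes the law of the data by $O(1/n)$ in Kullback--Leibler divergence. Hence we may assume that this point is the truth. Let $\Lambda$ be the likelihood ratio of another point $(\beta,\gamma')$ to it, and let $d^2$ be the variance of an entry of $(\beta-\beta_*)X+W(\gamma'-\gamma_*)$. Then $d\ge|\beta-\beta_*|$, and
\[
\E\Lambda^{1/2}=(1+d^2/4)^{-n/2}\le e^{-n(\beta-\beta_*)^2/16}.
\]
The posterior probability of a set of points is at most $\min\{1,\sum\Lambda\}\le\sum\Lambda^{1/2}$. Therefore $\E\,\Pi(|\beta-\beta_*|>M\epsilon_n/2)\le e^{(C-M^2/64)s\log p}\to0$ for a large $M$.
\end{proof}
\end{Technical}

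\subsection{Giving up the fit does not help}

A Bayesian who cares only about $\beta$ may be ready to use a prior that is absurd for $v$. The next theorem has no regularity condition and no restriction to $\B_A$.

\begin{theorem}\label{th:all}
There are absolute constants $c>0$ and $L_0$ such that, if $L\ge L_0$, every ignorable prior with $\sigma=1$ satisfies
\[
\sup_{\Theta_1}\ \E\,\Pi\bigl(|\beta-\beta_0|\ge c\sqrt{L/n}\bigr)>\frac1{100}.
\]
\end{theorem}

The proof is in Appendix \ref{app:all}. It shows that a posterior that is accurate when $\gamma=0$ must satisfy a moment bound, and this bound is enough to make it blind to a confounder.

\begin{example}[Robins--Ritov without side information]
Let $p=\lfloor e^{n/24}/2\rfloor$. The treatment was assigned according to at most one of the $p$ covariates, and nobody is told which. The frequentist finds it, with error probability at most $1/p$, and estimates $\beta_0$ at the rate $n^{-1/2}$. Since $L\ge n/25$ for large $n$, every ignorable prior with the correct noise level leaves, at some parameter, an expected posterior mass above $1/100$ at distance at least $c/5$ from the truth.
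\end{example}

\subsection{Different designs need different priors}

Can the prior be repaired? It can, if it looks at the treatment. Take a flat prior on $\beta$, with $\sigma=1$ and $v=-\beta W\hat\phi$. The posterior of $\beta$ is then exactly $\N(T,|\hat\zeta|^{-2})$. This is the simplest form of the reparametrization of \citet{Hahn}. It works by tying the beliefs about $\gamma$ to the assignment rule.

We can count how many different beliefs are needed. Suppose the Bayesian is told $\phi$, and chooses according to it one out of a menu of $N$ ignorable priors.

\begin{corollary}\label{cor:menu}
Let $s=1$ and $n\to\infty$. If $p/(Nn)\to\infty$ and the priors in the menu satisfy \eqref{regular} uniformly, then $\inf_{\Theta_1}\E\,\Pi(|\beta-\beta_0|\le M/\sqrt n)\to0$ for every $M$. On the other hand, there is such a menu with $N=\lceil p/\lfloor n/2\rfloor\rceil$ whose posterior contracts at the rate $n^{-1/2}$, uniformly on $\Theta_1$.
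\end{corollary}

The proof is in Appendix \ref{app:rate}. Wald's theorem offers a prior for each design. With a single confounder, the number of distinct priors that are needed is of order $p/n$, although the outcome model and the question are the same for all of them.

The results have limits. They concern a Gaussian working likelihood and a constant treatment effect, and they are worst-case statements. They are about the posterior distribution, and do not exclude that some summary of a diffuse posterior is accurate. We do not know whether regularity can be dropped from Corollary \ref{cor:rate} when $s$ grows. Finally, independence depends on the parametrization. A prior that makes $\phi$ independent of $\gamma+\beta\phi$, rather than of $\gamma$, is in general not ignorable, and the repair above is of this type.

\appendix
\section{Proofs}

The letter $C$ denotes absolute constants, which may change from line to line.

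\subsection{Exchanging one column}

For a class $\mathcal F$ of functions on $\R^n$, let
\[
\Rad(\mathcal F)=\E\sup_{f\in\mathcal F}\frac1p\sum_{j=1}^p\omega_jf(W_j),
\]
where the $\omega_j$ are independent random signs. Let $g\sim\N(0,I_n)$. We use the following standard facts, see \citet{LT} and \citet{vdVW}.
\begin{enumerate}
\item[(R1)] If $\mathcal F$ is uniformly bounded and contains a constant function, then $\E\sup_{\mathcal F}|p^{-1}\sum_jf(W_j)-\E f(g)|\le4\Rad(\mathcal F)$.
\item[(R2)] Composition with a fixed $K$-Lipschitz function multiplies $\Rad$ by at most $K$. Taking mixtures does not change it, and $\Rad(\mathcal F_1-\mathcal F_2)\le\Rad(\mathcal F_1)+\Rad(\mathcal F_2)$.
\item[(R3)] The indicators of a class of sets of VC dimension $d$ have $\Rad\le C\sqrt{d/p}$.
\end{enumerate}
Let $\mathcal H$ consist of the indicators of the sets $\{w:\xi\cdot w+\alpha|w|^2>a\}$, which include $\emptyset$ and $\R^n$. These are half-spaces in the variable $(w,|w|^2)$, so their VC dimension is at most $n+2$, and
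\begin{equation}\label{vc}
\Rad(\mathcal H)\le C\sqrt{n/p}\le Ce^{-L/2}.
\end{equation}

\begin{lemma}\label{lem:swap}
Let $Q$ be a random probability measure for $\theta$, and let $\ell(\theta,w)=\xi(\theta)\cdot w+\alpha(\theta)|w|^2$ be a random function. Both may depend on $W$. Let $J$ be uniform on $\{1,\dots,p\}$ and $g\sim\N(0,I_n)$, both independent of $(W,Q,\ell)$. For $h(\theta)\in[0,1]$ put
\[
H(w)=\frac{Q(he^{\ell(\cdot,w)})}{Qe^{\ell(\cdot,w)}},\qquad S(w)=Qe^{10|\ell(\cdot,w)|},
\]
and suppose $S$ is finite. Then for every 1-Lipschitz $F$ and every $K\ge1$,
\[
|\E F(H(W_J))-\E F(H(g))|\le CK^2e^{-2L/5}+\sum_{w\in\{W_J,g\}}P\bigl(S(w)>Ke^{L/40}\bigr).
\]
\end{lemma}

\begin{proof}
Let $t=L/20$, let $\bar\ell$ be $\ell$ truncated to $[-t,t]$, and define $\bar H$ as $H$ with $\bar\ell$ in place of $\ell$. We have
\[
|e^\ell-e^{\bar\ell}|\le e^{|\ell|}1\{|\ell|>t\}\le e^{-9t}e^{10|\ell|},\qquad Qe^\ell\ge1/Qe^{-\ell}\ge1/S .
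\]
Hence $|H-\bar H|\le2Q|e^\ell-e^{\bar\ell}|/Qe^\ell\le2e^{-9t}S^2$. This is at most $2K^2e^{-2L/5}$ when $S\le Ke^{L/40}$. Since always $|H-\bar H|\le1$, it remains to show that
\begin{equation}\label{trunc}
|\E F(\bar H(W_J))-\E F(\bar H(g))|\le Ce^{-2L/5}.
\end{equation}

Let $\mathcal F$ be the class of all the functions $F\circ\bar H$, as $Q$, $\xi$, $\alpha$ and $h$ vary. It is not random, and it contains a constant. It consists of uniformly bounded continuous functions, so the suprema below can be taken over a countable subclass. For each $\theta$,
\[
e^{\bar\ell(\theta,w)}=\int_0^{e^t}1\{e^{\bar\ell(\theta,w)}>a\}\,da
\]
is $e^t$ times a mixture of members of $\mathcal H$. So is $Z_1=Qe^{\bar\ell}$, while $Z_2=Q((1+h)e^{\bar\ell})$ is $2e^t$ times such a mixture. Both are at least $e^{-t}$, and the logarithm is $e^t$-Lipschitz on $[e^{-t},\infty)$. By (R2), the class of the differences $\log Z_2-\log Z_1$ has $\Rad\le3e^{2t}\Rad(\mathcal H)$. These differences lie in $[0,\log2]$, and $\bar H=\exp(\log Z_2-\log Z_1)-1$. Therefore, by \eqref{vc},
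\[
\Rad(\mathcal F)\le6e^{2t}\Rad(\mathcal H)\le Ce^{L/10-L/2}=Ce^{-2L/5}.
\]
Given $(W,Q,\ell)$, the difference in \eqref{trunc} is $p^{-1}\sum_jf(W_j)-\E f(g)$ for some $f\in\mathcal F$. Thus (R1) gives \eqref{trunc}.
\end{proof}

\subsection{Proof of Theorem \ref{th:blind}}\label{app:blind}

We may assume $m\le e^{2L/5}$, as otherwise the claim is trivial. Then $m/p\le e^{-2L/5}$. Number the coordinates so that $\phi_j=\gamma_j=0$ for $j>m$, and put $b_j=\gamma_j+\beta_0\phi_j$ and $\tau=c_A\sqrt{L/n}$.

\emph{Step 1: the hybrid experiments.} Draw $J_1,\dots,J_m$ from $\{1,\dots,p\}$ without replacement, and let $g_1,\dots,g_m$ be fresh $\N(0,I_n)$ vectors. In experiment $k$, for $0\le k\le m$,
\[
X=\sum_{j\le m}\phi_jw_j+\zeta,\qquad Y=\sum_{j\le m}b_jw_j+\beta_0\zeta+\eps,
\]
where $w_j=W_{J_j}$ for $j\le k$ and $w_j=g_j$ for $j>k$. Experiment $m$ is the measured one, and experiment 0 is the unmeasured one. It is enough to show that $\E F(\Pi h)$ changes by at most $Ce^{-2L/5}$ between experiments $k-1$ and $k$.

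Let $X',Y'$ be these sums without their $k$th terms. They are the same in the two experiments. At a cost of $m/p$ in total variation, we replace $J_k$ by an index $J$ that is uniform and independent of everything else. The data are then $(X'+\phi_kw,\ Y'+b_kw)$, with $w=W_J$ or $w=g_k$. Let $Q$ be the posterior at the data $(X',Y')$, and put
\[
R=Y'-\beta X'-v,\qquad \lambda=\gamma_k+(\beta_0-\beta)\phi_k .
\]
Then $\Pi h=H(w)$ in the notation of Lemma \ref{lem:swap}, with
\[
\ell(\theta,w)=-\frac{2\lambda R\cdot w+\lambda^2|w|^2}{2\sigma^2}.
\]
By \eqref{small}, $|\lambda|\le\tau$ on the support of the prior. The lemma reduces the proof to showing that, for both choices of $w$,
\begin{equation}\label{goal}
P\bigl(S(w)>2e^{L/40}\bigr)\le Ce^{-2L/5}.
\end{equation}

\emph{Step 2: $S$ is controlled by two inner products.} For $y\in\R^n$, let $M(y)$ be the normalizing constant of \eqref{post} at the data $(X',y)$. Let $G(y)$ be the posterior mean of $(y-\beta X'-v)/\sigma^2$ at the same data. For $\kappa=\pm10\tau$,
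\[
\frac{M(Y'+\kappa w)}{M(Y')}=Q\exp\Bigl(-\frac{2\kappa R\cdot w+\kappa^2|w|^2}{2\sigma^2}\Bigr)\ge e^{-50A^2\tau^2|w|^2}\,Qe^{-\kappa R\cdot w/\sigma^2}.
\]
On the other hand, Jensen's inequality under the posterior at $(X',Y'+\kappa w)$ gives
\[
\frac{M(Y')}{M(Y'+\kappa w)}\ge\exp\bigl(\kappa\,G(Y'+\kappa w)\cdot w-50A^2\tau^2|w|^2\bigr).
\]
Since $10|\ell|\le10\tau|R\cdot w|/\sigma^2+5A^2\tau^2|w|^2$, we conclude that
\begin{equation}\label{Sbound}
S(w)\le e^{105A^2\tau^2|w|^2}\sum_{\kappa=\pm10\tau}\exp\bigl(10\tau\,|G(Y'+\kappa w)\cdot w|\bigr).
\end{equation}

\emph{Step 3: the inner products are small.} Let $D(y)$ be the event $|G(y)\cdot w|>\sqrt L\,|G(y)|$. The vector $G(Y')$ is a function of $(W,X',Y')$, and this triple is independent of $J$ and of $g_k$. Given the triple, $D(Y')$ says that $w$ is in one of two half-spaces, each of Gaussian measure at most $e^{-L/2}$. By (R1) and \eqref{vc}, $P(D(Y'))\le Ce^{-L/2}$ for both choices of $w$.

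We need this at $Y'+\kappa w$, which does depend on $w$. The noise $\eps$ enters $Y'$ additively, and is independent of all the other variables. We can therefore absorb the shift $\kappa w$ in $\eps$, at the price of the likelihood ratio $\Lambda=\exp(\kappa w\cdot\eps-\kappa^2|w|^2/2)$. Its conditional tenth moment is $\exp(45\kappa^2|w|^2)$. By H\"older's inequality,
\begin{align*}
P\bigl(D(Y'+\kappa w),\ |w|\le3\sqrt n\bigr)&=\E\bigl[\Lambda\,1\{D(Y'),\ |w|\le3\sqrt n\}\bigr]\\
&\le e^{81\kappa^2n/2}\bigl(Ce^{-L/2}\bigr)^{9/10}\le Ce^{-2L/5},
\end{align*}
provided $4050c_A^2\le1/20$.

\emph{Step 4.} The vectors $X'$ and $Y'$ have i.i.d.\ centered normal entries with variance at most 6, and $w\sim\N(0,I_n)$. Outside an event of probability $3e^{-2n}\le3e^{-2L}$, we thus have $|w|\le3\sqrt n$ and $|X'|,|Y'|\le8\sqrt n$. On the support of the prior $|\beta|\le2$, $|v|\le A\sqrt n$ and $\sigma\ge1/A$. So $|G(Y'+\kappa w)|\le A^2(54+A)\sqrt n$. Together with Step 3 and \eqref{Sbound}, this shows that with probability at least $1-Ce^{-2L/5}$,
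\[
S(w)\le2\exp\bigl(945A^2c_A^2L+10A^2(54+A)c_AL\bigr).
\]
For a small enough $c_A$ this gives \eqref{goal}.\qed

\subsection{Proofs of Theorem \ref{th:rate} and Corollary \ref{cor:menu}}\label{app:rate}

\begin{proof}[Proof of Theorem \ref{th:rate}]
We may assume $r\le\delta$. Take $\phi$ and $\psi$ as in Example \ref{ex:sign}, and for $b\in[-\delta,\delta]$ let
\[
\beta_0=b,\qquad\gamma=-2b\phi+\sqrt{2(\delta^2-b^2)}\,\psi .
\]
This parameter and all its permutations are in $\Theta_s$. It satisfies \eqref{small} with $\rho=3\delta$ and $m=2s$. We have
\[
X=W\phi+\zeta,\qquad Y=b(\zeta-W\phi)+\sqrt{2(\delta^2-b^2)}\,W\psi+\eps,
\]
so $\mathrm{var}(X_i)=2$, $\mathrm{cov}(X_i,Y_i)=0$ and $\mathrm{var}(Y_i)=1+2\delta^2$. Hence the unmeasured experiment does not depend on $b$.

Let $\Pi^B$ be the posterior of the prior conditioned on the set $B$ of \eqref{delta}. If $\pi_W(B)=0$, use a fixed point mass in $B$ instead. In either case
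\[
\Pi(|\beta-b|\le r,\ \theta\in\B_A)\le\Pi^B(|\beta-b|\le r).
\]
Let $\mu(\cdot)=\E_{\rm unmeasured}\Pi^B(\beta\in\cdot)$, which is one probability measure for all $b$. By Theorem \ref{th:blind},
\[
\E_{\rm measured}\Pi(|\beta-b|\le r,\ \theta\in\B_A)\le\mu([b-r,b+r])+2C_Ase^{-2L/5}.
\]
The average of $\mu([b-r,b+r])$ over a uniform $b\in[-\delta,\delta]$ is at most $r/\delta$. The bound therefore holds on the average over $b$ and the permutation, and hence for the infimum.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:menu}]
Let $e_1,\dots,e_p$ be the coordinate vectors. One prior in the menu serves $\phi=e_j$ for a set of $p'\ge p/N$ indices $j$. Condition on the other columns of $W$, and apply the last proof to these $p'$ columns. It uses only such vectors $\phi$, and its averaging distribution does not depend on the prior, so the conditioning can be removed. Now $L'=\min\{n,\log(p'/n)\}\to\infty$, so the bound tends to zero for $r=M/\sqrt n$. Lemma \ref{lem:fit} removes the restriction to $\B_A$.

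For the converse, split the columns into groups of size at most $n/2$. Let $P$ be the projection on the span of a group that contains the support of $\phi$. Take $\sigma=1$, and at first Lebesgue measure for $\beta$ and for $v$ in this span. The posterior is
\[
\beta\sim\N(\hat\beta,1/V),\qquad v\mid\beta\sim\N(P(Y-\beta X),P).
\]
Here $\hat\beta$ is the least squares estimator, and $V=|(I-P)\zeta|^2$ is chi-square with at least $n/2$ degrees of freedom. Given $\zeta$ and the columns of the group, $\hat\beta$ is normal with mean $\beta_0$ and variance at most $2/V$. So this posterior contracts at the rate $n^{-1/2}$. It gives probability tending to one to $\{|\beta|\le2,\ |v|\le27\sqrt n\}$. Hence the uniform prior on this set, which satisfies \eqref{regular}, has the same rate.
\end{proof}

\subsection{Proof of Theorem \ref{th:all}}\label{app:all}

In this proof $\delta=c\sqrt{L/n}$, with $c\le1/70$ to be chosen, and $\eta=1/100$. Assume, to get a contradiction, that
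\begin{equation}\label{assume}
\E\,\Pi(|\beta-\beta_0|\ge\delta)\le\eta\quad\text{everywhere on }\Theta_1 .
\end{equation}
Let $J$ be uniform on $\{1,\dots,p\}$ and $g\sim\N(0,I_n)$, independent of each other and of $(W,\zeta,\eps)$. Put $I_0=[-2\delta,2\delta]$, $I_1=[68\delta,72\delta]$, and $u=v-\eps$. Let $\pi^0$ be the prior conditioned on $\beta\in I_0$, or the point mass at $\beta=0$, $v=0$ if this event is null. Let $\nu$ be the probability measure proportional to $e^{-|u|^2/2}\pi^0(d\theta)$.

\emph{Step 1: accuracy implies a moment bound.} Let $x$ be one of $\zeta$, $g$ and $W_J+\zeta$. We claim that with probability at least $1-8\eta$,
\begin{equation}\label{moment}
\nu\,e^{68\delta|x\cdot u|}\le16\exp\bigl(2(72\delta)^2|x|^2\bigr).
\end{equation}
Consider the four data sets $(X,Y)=(\pm x,\ \pm bx+\eps)$, where $b\in\{0,70\delta\}$ and the two signs agree. Given $J$, each follows \eqref{model} with $\beta_0=b$, $\gamma=0$ and $\phi\in\{0,\pm e_J\}$. By \eqref{assume} and Markov's inequality, with probability at least $1-8\eta$, each of the four posteriors gives more than half its mass to the interval $I_k$ that is centered at its $b$. Assume that this happens. In particular, $\pi_W(\beta\in I_0)>0$.

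The four likelihoods are
\[
\exp\bigl(-|u|^2/2\pm(b-\beta)\,x\cdot u-(b-\beta)^2|x|^2/2\bigr).
\]
For $a\ge0$ define the finite quantities
\[
N_k(a)=\int_{\beta\in I_k}e^{a|x\cdot u|-|u|^2/2}\,\pi_W(d\theta),\qquad k=0,1.
\]
The unnormalized mass of the correct interval $I_k$ is at most $N_k(2\delta)$. On the other interval, $68\delta\le|b-\beta|\le72\delta$. Since $e^y+e^{-y}\ge e^{|y|}$, its unnormalized masses under the two signs add up to at least $e^{-(72\delta)^2|x|^2/2}N_{1-k}(68\delta)$. With $D=2e^{(72\delta)^2|x|^2/2}$ we obtain
\[
N_0(68\delta)\le DN_1(2\delta)\le DN_1(68\delta)\le D^2N_0(2\delta).
\]
Let $V=N_0(68\delta)/N_0(0)\ge1$, which is the left side of \eqref{moment}. By Jensen's inequality, $N_0(2\delta)/N_0(0)\le V^{1/34}\le V^{1/2}$. Hence $V\le D^4$, which is \eqref{moment}.

\emph{Step 2: the moment bound implies blindness.} For $b=\pm\delta$, consider the data
\[
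X=w+\zeta,\qquad Y=b(\zeta-w)+\eps .
\]
Let $H_b(w)$ be the posterior probability of $\{\beta>0\}$ under $\pi^0$. It has the form of Lemma \ref{lem:swap}, where $Q$ is the posterior at $w=0$. Explicitly, $Q$ is proportional to $e^{\ell_0}\nu$, and
\begin{align*}
\ell_0&=(b-\beta)\,\zeta\cdot u-(b-\beta)^2|\zeta|^2/2,\\
\ell&=(b+\beta)\bigl((b-\beta)\zeta-u\bigr)\cdot w-(b+\beta)^2|w|^2/2 .
\end{align*}
Since $\nu e^{\ell_0}\ge1/\nu e^{|\ell_0|}$, we have $S(w)\le\bigl(\nu\,e^{|\ell_0|+10|\ell|}\bigr)^2$. Also $|b\pm\beta|\le3\delta$, so when $|\zeta|,|w|\le3\sqrt n$,
\[
|\ell_0|+10|\ell|\le3\delta|\zeta\cdot u|+30\delta|w\cdot u|+Cn\delta^2\le33\delta|\zeta\cdot u|+30\delta|x\cdot u|+Cn\delta^2 .
\]
Here $x=g$ if $w=g$, and $x=W_J+\zeta$ if $w=W_J$. Apply the Cauchy--Schwarz inequality, and then \eqref{moment} to $\zeta$ and to $x$. For each choice of $w$, with probability at least $1-16\eta-2e^{-2n}$,
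\[
S(w)\le256\,e^{Cn\delta^2}=256\,e^{Cc^2L}\le256\,e^{L/40},
\]
if $c$ is small enough. Lemma \ref{lem:swap} now gives
\begin{equation}\label{close}
|\E H_b(W_J)-\E H_b(g)|\le32\eta+Ce^{-2L/5},\qquad b=\pm\delta .
\end{equation}

\emph{Step 3.} The vectors $g+\zeta$ and $\zeta-g$ are independent of each other and of $(W,\eps)$, and the second is symmetric. Hence $\E H_\delta(g)=\E H_{-\delta}(g)$. With $w=W_J$, the data follow \eqref{model} with $\beta_0=b$, $\phi=e_J$ and $\gamma=-2be_J$. The intervals $(0,2\delta)$ and $(-2\delta,0)$ lie in $I_0$, so \eqref{assume} gives $\E H_\delta(W_J)\ge1-\eta$ and $\E H_{-\delta}(W_J)\le\eta$. By \eqref{close},
\[
1-2\eta\le64\eta+Ce^{-2L/5}.
\]
This is false for $\eta=1/100$ and $L$ large.\qed

\end{document}
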